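\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\opt}{{\rm opt}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Valid Utility Games with Random Information Sharing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Valid utility games are a standard model for distributed control. If $n$ agents observe one another through a fixed graph with at least one edge, pure Nash equilibria are known to achieve a fraction $1/(1+\tau)$ of the optimal welfare, where $\tau$ counts the groups of agents with identical information. In this work, we determine the exact guarantee for every random graph, provided that agents commit to their actions before the graph is drawn. The formula holds for pure, mixed, and coarse correlated equilibria. It shows that independent links of fixed reliability $q\in(0,1)$ between all pairs of agents guarantee $q/(1+q)$, although for large $n$ a typical realization of that graph guarantees only $1/(n+1)$. We then find the exact guarantee for the subclass of consistent utilities. Arbitrary valid utilities can match it if agents discard observations at random, using a rule tailored to the distribution of the graph.
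\end{abstract}

\section{Introduction}

One way to control a multiagent system is to give each agent a utility function and let the agents play the resulting game \cite{Marden2015}. The design is judged by its price of anarchy, the worst-case ratio between the welfare of an equilibrium and the optimal welfare. For submodular welfare, the valid utility games of Vetta \cite{Vetta2002} give a simple recipe: pay each agent at least its marginal contribution, and pay out no more than the welfare in total. Every Nash equilibrium then achieves half of the optimum, and so does every coarse correlated equilibrium \cite{Roughgarden2015}.

This guarantee requires every agent to see all the others, and several works measure the cost of seeing less. The work in \cite{Grimsman2019} treats the sequential greedy algorithm, and \cite{Grimsman2020} treats games with blind or isolated agents. Closest to this paper, Grimsman, Brown, and Marden \cite{GBM2022} allow an arbitrary fixed information graph $G$. If $G$ has an edge, they find that the price of anarchy for pure equilibria is $1/(1+\tau(G))$, where $\tau(G)$ is the number of groups of agents with identical information. Cutting $n-1$ links can therefore lower the guarantee from $1/2$ to $1/(n+1)$. For \emph{consistent} utilities they give a better lower bound, in terms of a fractional independence number, without a matching upper bound. They also conjecture that their analysis extends to mixed strategies.

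Subsequent work has concentrated on resource allocation games. For these, linear programs give the pure price of anarchy and the optimal utilities on any fixed graph \cite{Singh2025,Singh2026}, and the links of a given instance can be pruned without loss of performance \cite{Collins2026}. Random links have been studied for particular algorithms, such as log-linear learning \cite{Muralidharan2015} and the greedy algorithm \cite{Vendrell2024}. To our knowledge, the price of anarchy of valid utility games with random links has not been determined.

This work considers all valid utility games and all probability distributions over graphs. Unless stated otherwise, agents choose their actions before the graph is drawn. We ask three questions:
\begin{enumerate}
\item What is the exact equilibrium guarantee?
\item How much can be gained by restricting the utilities, or by ignoring information?
\item What happens when the graph persists over time?
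\end{enumerate}

Theorem~\ref{thm:main} answers the first question with a closed formula, valid for pure, mixed, and coarse correlated equilibria. For a fixed graph it reduces to the main theorem of \cite{GBM2022} and confirms the conjectured extension to mixed strategies. For a random graph it can exceed the average guarantee of the realizations by a factor of order $n$.

Theorems~\ref{thm:cons} and~\ref{thm:local} answer the second. Theorem~\ref{thm:cons} gives the exact price of anarchy for consistent utilities, and shows in particular that the lower bound of \cite{GBM2022} is tight on every graph with an edge. It also implies that a designer who knows the distribution can secure this guarantee for all valid utilities by having agents discard observations at random. In Theorem~\ref{thm:local} the graph is unknown, but each agent misses at most $d$ others. A simple discarding rule then guarantees $1/(1+(d+1)^{d+1}/d^d)$, and for fixed $d$ no local discarding rule does better as $n\to\infty$.

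For the third question, Theorem~\ref{thm:learn} shows that exponential weights with a small step size achieves the guarantees of Theorems~\ref{thm:main} and~\ref{thm:cons} in the long run, on any stationary ergodic graph process that is independent of the agents' randomization. Proposition~\ref{prop:frozen} treats a graph that is drawn once and then frozen. In that case we determine the expected guarantee only up to a factor of 2.

\section{Model} \label{sec:model}

Let $S$ be a finite set and let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ chooses an action from a nonempty family $X_i\subseteq 2^S$, and $X=\prod_i X_i$. The welfare of a profile $x$ is $f(x):=f(\cup_i x_i)$, where $f:2^S\to\mathbb{R}$. We write $x^\opt$ for a maximizer over $X$ and assume $f(x^\opt)>0$.

An agent that is not observed is treated as absent. For $A\subseteq N$, let $x_A$ be the profile obtained from $x$ by replacing $x_j$ with $\emptyset$ for all $j\notin A$. The utilities $U_i$ are accordingly defined on $X^+=\prod_i(X_i\cup\{\emptyset\})$.

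\begin{definition} \label{def:vug}
A game is a \emph{valid utility game} (VUG) \cite{Vetta2002,GBM2022} if
\begin{enumerate}
\item $f$ is submodular and nondecreasing, and $f(\emptyset)=0$;
\item $U_i(x)\ge f(x)-f(x_{N\setminus\{i\}})$ for all $i$ and $x\in X^+$; \label{itm:marg}
\item $\sum_i U_i(x)\le f(x)$ for all $x\in X^+$. \label{itm:sum}
\end{enumerate}
\end{definition}

These conditions imply $0\le U_i(x)\le f(x)$. We denote the class of VUGs by $\cH$. A VUG is a \emph{coverage game} if each element of $S$ has a nonnegative weight and $f$ is the total weight of the chosen elements.

For $B,C\subseteq S$, let $\Delta(B|C)=f(B\cup C)-f(C)$. By the first condition, $\Delta(B|C)$ is subadditive in $B$ and nonincreasing in $C$. A profile appearing in $\Delta$ stands for the union of its actions.

\subsection{Random Graph Constraints}

In a directed graph $G$ on $N$, the edge $(j,i)$ means that agent $i$ observes agent $j\ne i$. The \emph{view} $V_i$ consists of $i$ and the agents that $i$ observes. When $G$ is random, we set
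\[
p_i(A)=\Pr[V_i=A]
\]
and call $p=(p_1,\dots,p_n)$ the \emph{view law}. Thus $p_i$ is an arbitrary distribution on the sets that contain $i$. No independence between links is assumed. An agent who commits to an action before the graph is drawn has expected utility
\begin{equation} \label{eq:up}
U_i^p(x)=\sum_{A\ni i}p_i(A)\,U_i(x_A).
\end{equation}
For a fixed graph we write $G$ in place of $p$. Then $U_i^G(x)=U_i(x_{V_i})$, which is the model of \cite{GBM2022}.

A distribution $\sigma$ on $X$ is a \emph{coarse correlated equilibrium} (CCE) under $p$ if
\begin{equation} \label{eq:cce}
\E_{x\sim\sigma}\,U_i^p(x)\ge \E_{x\sim\sigma}\,U_i^p(y_i,x_{-i})
\end{equation}
for all $i$ and $y_i\in X_i$. Here $(y_i,x_{-i})$ is $x$ with $x_i$ replaced by $y_i$. Mixed Nash equilibria are the CCEs that are product distributions, so a CCE always exists. Pure Nash equilibria are the CCEs that are point masses. For a class $\mathcal{C}\subseteq\cH$, the price of anarchy is
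\[
\poa(\mathcal{C},p)=\inf\frac{\E_{x\sim\sigma}f(x)}{f(x^\opt)},
\]
where the infimum is over all games in $\mathcal{C}$ and all of their CCEs $\sigma$ under $p$.

\section{The Price of Anarchy under Random Constraints}

In this section, we compute $\poa(\cH,p)$ for every $p$. For a fixed graph, the maximal \emph{information groups} of \cite{GBM2022} are the classes of agents with equal views. They form a partition $\mathcal{T}(G)$ of $N$, and $\tau(G)=|\mathcal{T}(G)|$. For a view law we define
\begin{equation} \label{eq:tau}
\tau(p)=\sum_{A\subseteq N}\max_i p_i(A),\qquad \beta(p)=\min_i p_i(\{i\}).
\end{equation}
For a fixed graph the sum counts the distinct views, so the two uses of $\tau$ agree. In general, $\tau(p)/n$ is the best probability of identifying a uniformly random agent from its view. In information theory such a sum is called a max-Doeblin coefficient \cite{Makur2023}, and its logarithm is the maximal leakage \cite{Issa2020}. The quantity $\beta(p)$ is the smallest probability with which an agent observes nobody.

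\begin{theorem} \label{thm:main}
For every view law $p$,
\begin{equation} \label{eq:main}
\poa(\cH,p)=\frac{1}{1+\tau(p)-\beta(p)}.
\end{equation}
This value is attained by a pure Nash equilibrium of a coverage game. It is also approached by coverage games that have exactly one CCE.
\end{theorem}

We outline the argument and discuss the result before giving the proof. The lower bound is a smoothness argument in the sense of \cite{Roughgarden2015}. It follows \cite{Vetta2002,GBM2022}, except that condition~\ref{itm:sum}) is applied jointly to all agents who can have a given view, even if they never have it at the same time. The upper bound turns any rule for dividing a unit of value within each view into a game.

For a fixed graph with an edge, $\beta=0$ and \eqref{eq:main} equals $1/(1+\tau(G))$. For the empty graph it equals $1/n$. The last sentence of the theorem shows that selecting the best equilibrium does not improve the worst case.

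For a random graph, $\max_i p_i(A)\le\Pr[V_i=A\text{ for some }i]$, so $\tau(p)\le\E\,\tau(G)$. The difference can be of order $n$.

\begin{corollary} \label{cor:iid}
Let $n\ge2$, and let each of the $n(n-1)$ links be present independently with probability $q\in(0,1]$. Then
\[
\poa(\cH,p)=\frac{q}{1+q-(1-q)^{n-1}}\ge\frac{q}{1+q}.
\]
\end{corollary}

Indeed, $p_i(A)=q^{|A|-1}(1-q)^{n-|A|}$ for every $i\in A$. Hence $\tau(p)=(1-(1-q)^n)/q$ and $\beta(p)=(1-q)^{n-1}$, and \eqref{eq:main} gives the formula. By contrast, two distinct agents have the same view with probability
\begin{equation} \label{eq:collide}
q^2\left(q^2+(1-q)^2\right)^{n-2}.
\end{equation}
For fixed $q<1$, we therefore have $\tau(G)=n$ except with exponentially small probability. If half of all messages are lost, a typical realization guarantees $1/(n+1)$, while the random graph guarantees $1/3$.

As a second example, suppose that no agent may observe more than $\ell$ others, where $1\le\ell<n$. If each agent samples $\ell$ others uniformly, then $\beta(p)=0$ and $\tau(p)=\binom{n}{\ell+1}/\binom{n-1}{\ell}=n/(\ell+1)$. The guarantee is $(\ell+1)/(n+\ell+1)$. No admissible view law does better, because bounding each maximum in \eqref{eq:tau} by the average over $i\in A$ gives
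\[
\tau(p)\ge\sum_i\E\frac1{|V_i|}\ge n\beta+\frac{n(1-\beta)}{\ell+1}\ge\frac{n}{\ell+1}+\beta,
\]
where $\beta=\beta(p)$.

The proof of Theorem~\ref{thm:main} uses two lemmas, which will also serve in the next section.

\begin{lemma} \label{lem:dev}
In any VUG, every CCE $\sigma$ under $p$ satisfies
\[
f(x^\opt)\le\E_{x\sim\sigma}\Big[(1-\beta(p))f(x)+\sum_iU_i^p(x)\Big].
\]
\end{lemma}

\begin{proof}
Write $y=x^\opt$ and $\beta=\beta(p)$, and fix $x\in X$. For every $A\ni i$, condition~\ref{itm:marg}) gives
\begin{equation} \label{eq:dev}
U_i\big((y_i,x_{-i})_A\big)\ge\Delta(y_i|x_{A\setminus\{i\}})\ge\Delta(y_i|x).
\end{equation}
When $A=\{i\}$, the middle term equals $f(y_i)$. This view has probability at least $\beta$, so
\[
U_i^p(y_i,x_{-i})\ge\beta f(y_i)+(1-\beta)\Delta(y_i|x).
\]
Summing over $i$, and using subadditivity and then monotonicity,
\begin{align*}
\sum_iU_i^p(y_i,x_{-i})&\ge\beta f(y)+(1-\beta)\Delta(y|x)\\
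&\ge f(y)-(1-\beta)f(x).
\end{align*}
Take expectations over $x\sim\sigma$ and apply \eqref{eq:cce}.
\end{proof}

A \emph{sharing rule} $\xi$ is a family of numbers $\xi_i(A)\ge0$, indexed by $i\in A\subseteq N$, with $\sum_{i\in A}\xi_i(A)\le1$ for each $A$. It is \emph{monotone}\footnote{This is cross-monotonicity, familiar from cost sharing \cite{Moulin2001}.} if $\xi_i(A)\ge\xi_i(B)$ whenever $i\in A\subseteq B$. Its value under $p$ is
\[
v_p(\xi)=\sum_i\sum_{A\ni i}p_i(A)\,\xi_i(A).
\]
The value is largest when each set $A$ gives its whole unit to a member that maximizes $p_i(A)$. Therefore
\begin{equation} \label{eq:taumax}
\tau(p)=\max_\xi v_p(\xi).
\end{equation}
Like the examples in \cite{Grimsman2019,GBM2022}, the following game makes agents crowd onto one element and neglect their private alternatives.

\begin{lemma} \label{lem:game}
Let $\xi$ be a sharing rule with $\xi_i(\{i\})=1$ for all $i$, and let $\varepsilon\in[0,1)$. There is a coverage game with a pure Nash equilibrium $a$ under $p$ such that $f(a)=1$ and
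\[
f(x^\opt)=1+(1-\varepsilon)\big(v_p(\xi)-\beta(p)\big).
\]
If $\varepsilon>0$, then $a$ is the only CCE. If $\xi$ is monotone, then
\begin{equation} \label{eq:cons}
U_i(x_A)\ge U_i(x_B)\quad\text{for all }x\in X,\ i\in A\subseteq B.
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=\beta(p)$, and choose an agent $k$ with $p_k(\{k\})=\beta$. Let $u_i=\sum_{A\ni i}p_i(A)\xi_i(A)$. Put $c_i=u_i$ for $i\ne k$ and $c_k=u_k-\beta$. Since $\xi_k(\{k\})=1$, we have $c_k\ge0$.

Let $S=\{s_0,s_1,\dots,s_n\}$, where $s_0$ has weight $1$ and $s_i$ has weight $(1-\varepsilon)c_i$. Define the actions
\[
a_i=\{s_0\},\qquad
b_i=\begin{cases}\{s_i\}&\text{if }i\ne k,\\ \{s_0,s_k\}&\text{if }i=k.\end{cases}
\]
Let $X_i=\{a_i,b_i\}$ if $c_i>0$, and $X_i=\{a_i\}$ otherwise. Then $f(a)=1$. Agent $k$ always covers $s_0$, so all elements of positive weight are covered when every agent who has $b_i$ plays it. This gives the stated value of $f(x^\opt)$.

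For $x\in X^+$, let $A(x)=\{j:x_j\ne\emptyset\}$. Call agent $i$ \emph{redundant} if $x_i=a_i$ and some other agent also covers $s_0$. Set
\[
U_i(x)=\begin{cases}\xi_i(A(x))&\text{if $i$ is redundant},\\ f(x)-f(x_{N\setminus\{i\}})&\text{otherwise.}\end{cases}
\]
A redundant agent has marginal contribution zero, so condition~\ref{itm:marg}) holds. If at most one agent covers $s_0$, the actions are disjoint and the utilities sum to $f(x)$. Otherwise, the redundant agents receive at most $1$ in total, and every other agent receives only the weight of the private element that it covers, if any. Hence condition~\ref{itm:sum}) holds.

We next check the incentives of the agents with $c_i>0$. All actions are nonempty, so $A(x_A)=A$ for $x\in X$. It follows that for $i\ne k$ and every $x\in X$,
\[
U_i^p(a_i,x_{-i})\ge u_i,\qquad U_i^p(b_i,x_{-i})=u_i-\varepsilon c_i.
\]
Against $a_{-k}$, agent $k$ is the only one in its view to cover $s_0$ exactly when that view is $\{k\}$. Thus $U_k^p(a)=u_k$ and
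\[
U_k^p(b_k,a_{-k})=\beta+(1-\varepsilon)c_k=u_k-\varepsilon c_k.
\]
So $a$ is a pure Nash equilibrium. If $\varepsilon>0$, then \eqref{eq:cce} with $y_i=a_i$ forces every $i\ne k$ to play $a_i$ almost surely in any CCE. The same condition for $k$ then forces $a_k$.

Finally, suppose that $\xi$ is monotone. If $x_i=b_i$, then $U_i(x_A)$ is a marginal contribution, which is nonincreasing in $A$. If $x_i=a_i$, then $U_i(x_A)=1$ while no other member of $A$ covers $s_0$, and $U_i(x_A)=\xi_i(A)\le1$ once one does. In both cases \eqref{eq:cons} holds.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
For every $x\in X$,
\begin{align}
\sum_iU_i^p(x)&=\sum_A\sum_{i\in A}p_i(A)\,U_i(x_A) \label{eq:b1}\\
&\le\sum_A\Big(\max_ip_i(A)\Big)f(x_A) \label{eq:b2}\\
&\le\tau(p)f(x). \label{eq:b3}
\end{align}
Here \eqref{eq:b1} is \eqref{eq:up}, \eqref{eq:b2} uses nonnegativity of the utilities and condition~\ref{itm:sum}), and \eqref{eq:b3} uses monotonicity of $f$. With Lemma~\ref{lem:dev}, this shows that every CCE achieves the fraction \eqref{eq:main} of the optimum.

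For the converse, take the rule $\xi$ that gives the unit of each nonempty $A$ to one member maximizing $p_i(A)$. It has $v_p(\xi)=\tau(p)$ and $\xi_i(\{i\})=1$. Lemma~\ref{lem:game} with $\varepsilon=0$ gives a pure Nash equilibrium that attains \eqref{eq:main}. Letting $\varepsilon\downarrow0$ gives the games with a unique CCE.
\end{proof}

\section{Consistent Utilities and Discarded Information} \label{sec:cons}

Theorem~\ref{thm:main} attributes poor performance to agents who can be told apart by their views. We now compare two remedies. The first, proposed in \cite{GBM2022}, is to require the utilities to be \emph{consistent}, which means that they satisfy \eqref{eq:cons}. We denote the class of consistent VUGs by $\cH_c$.

The second remedy leaves the functions $U_i$ alone. When agent $i$ has view $B$, it keeps a random set $A$ with $i\in A\subseteq B$ and evaluates $U_i(x_A)$. The distribution of $A$ may depend on $i$ and $B$, but not on the actions. If $r$ is the resulting view law, we call $r$ a \emph{thinning} of $p$ and write $r\preceq p$. The thinnings of $p$ form a nonempty polytope, so we may define
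\[
\tau_c(p)=\min_{r\preceq p}\tau(r).
\]

For a fixed graph $G$, let $\bar G$ be the undirected graph that joins two agents when each observes the other. Its \emph{fractional independence number} $\alpha^*(\bar G)$ is the maximum of $\sum_iz_i$ over all $z\ge0$ such that $\sum_{i\in K}z_i\le1$ for every clique $K$ of $\bar G$, singletons included. Theorem~2 of \cite{GBM2022} states that pure equilibria of consistent VUGs achieve at least $1/(1+\alpha^*(\bar G))$ of the optimum.

\begin{theorem} \label{thm:cons}
For every view law $p$,
\begin{equation} \label{eq:poacons}
\poa(\cH_c,p)=\frac1{1+\tau_c(p)-\beta(p)}.
\end{equation}
This value is attained by a pure Nash equilibrium of a consistent coverage game, and approached by such games with exactly one CCE. For a fixed graph, $\tau_c(G)=\alpha^*(\bar G)$. In particular, if $G$ has an edge, then
\[
\poa(\cH_c,G)=\frac1{1+\alpha^*(\bar G)}.
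\]
\end{theorem}

Appendix~\ref{app:cons} contains the proof, which shows that the two remedies are related by minimax duality. Every thinning satisfies $\beta(p)\le\beta(r)\le1$, so Theorems~\ref{thm:main} and~\ref{thm:cons} have the following consequence.

\begin{corollary} \label{cor:thin}
If $r\preceq p$ attains $\tau_c(p)$, then $\poa(\cH,r)\ge\poa(\cH_c,p)$. No thinning of $p$ has $\poa(\cH,r)>1/\tau_c(p)$.
\end{corollary}

For a fixed graph this thinning is explicit. By linear programming duality, there are weights $y_K\ge0$ on the cliques of $\bar G$ with $\sum_Ky_K=\alpha^*(\bar G)$ and $\sum_{K\ni i}y_K\ge1$ for all $i$. Agent $i$ keeps a clique $K\ni i$ with probability proportional to $y_K$. Then $r_i(K)\le y_K$, so $\tau(r)\le\alpha^*(\bar G)$. The agents need no shared randomness.

As an illustration, take a ring of five agents with two-way links. The guarantee for VUGs is $1/6$. Deleting links permanently raises it to at most $1/4$, since an information group has at most two members. If each agent instead listens to one of its two neighbors at random, the guarantee is $2/7$, exactly as for consistent utilities.

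\section{A Bound on Optimal Local Rules}

The thinning above is computed from the whole graph, which may be unknown after an attack. In this section, we consider \emph{local rules}. A local rule $R$ is fixed before the graph is known. For each agent $i$ and each possible view $B$, it specifies a distribution $R_{i,B}$ on the sets $A$ with $i\in A\subseteq B$. On a graph $G$ it produces the view law $R(G)=(R_{i,V_i})_{i\in N}$.

For $1\le d<n$, let $\mathcal{G}_{n,d}$ be the set of graphs in which each agent fails to observe at most $d$ others, and let
\[
C_d=\frac{(d+1)^{d+1}}{d^d}<e(d+1).
\]

\begin{theorem} \label{thm:local}
Let $R^*$ be the rule that keeps each observed neighbor independently with probability $1/(d+1)$. Then $\poa(\cH,R^*(G))\ge1/(1+C_d)$ for every $G\in\mathcal{G}_{n,d}$. Moreover, for each fixed $d\ge1$,
\[
\lim_{n\to\infty}\ \sup_R\ \min_{G\in\mathcal{G}_{n,d}}\poa(\cH,R(G))=\frac1{1+C_d},
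\]
where the supremum is over all local rules.
\end{theorem}

For example, deleting the $n-1$ edges $(i,i+1)$ from the complete graph makes all views distinct and lowers the guarantee to $1/(n+1)$. Here $d=1$, so discarding each observation with probability $1/2$ restores a guarantee of $1/5$, and no agent needs to know which links the others have lost. The sampling idea and the constant $C_d$ also occur in the study of fractional and local colorings \cite{Simonyi2013}.

The optimality statement concerns local thinning rules only. A designer who knows $G$, or who can impose consistent utilities, obtains at least $1/(2d+2)$ from Section~\ref{sec:cons}. This is because the complement of $\bar G$ has at most $d|A|$ edges within each set $A$, so it is $(2d+1)$-colorable and $\alpha^*(\bar G)\le2d+1$.

\begin{proof}
The function $q(1-q)^d$ on $[0,1]$ has maximum $1/C_d$, attained at $q=1/(d+1)$. Take this $q$ and let $r=R^*(G)$. Since $|V_i|\ge n-d$, for $i\in A\subseteq V_i$ we have
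\begin{align*}
r_i(A)&=q^{|A|-1}(1-q)^{|V_i|-|A|}\\
&\le C_d\,q^{|A|}(1-q)^{n-|A|}.
\end{align*}
For all other $A$, $r_i(A)=0$. The bound does not depend on $i$, and summing it over $A$ gives $\tau(r)\le C_d$. The first claim follows from Theorem~\ref{thm:main}.

Now let $R$ be any local rule. Independently for each $i$, let $D_i$ be a uniformly random $d$-element subset of $N\setminus\{i\}$. Let $G$ be the graph with $V_i=N\setminus D_i$. For each realization of $G$, let $r=R(G)$ and define
\[
\mu(A)=\max_jr_j(A),\qquad\mu_{-i}(A)=\max_{j\ne i}r_j(A).
\]
Since $r_i(A)=0$ unless $i\in A\subseteq V_i$,
\begin{equation} \label{eq:split}
r_i(A)\le\mu(A)-\mu_{-i}(A)+\mu_{-i}(A)\,\mathbf{1}[i\in A\subseteq V_i].
\end{equation}
For a given $A$, the difference $\mu(A)-\mu_{-i}(A)$ is nonzero for at most one $i$. These differences therefore sum to at most $\mu(A)$.

Because the rule is local, $\mu_{-i}(A)$ is independent of $D_i$. If $i\in A$ and $|A|=m$, then
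\[
\Pr[A\subseteq V_i]=\binom{n-m}{d}\Big/\binom{n-1}{d}\le\Big(\frac{n-m}{n-1}\Big)^d.
\]
Also $m(n-m)^d\le n^{d+1}/C_d$. Sum \eqref{eq:split} over $i$ and $A$, take expectations, and use $\mu_{-i}\le\mu$ and $\sum_A\mu(A)=\tau(r)$. This gives
\[
n\le\Big(1+\frac{n^{d+1}}{C_d(n-1)^d}\Big)\E\,\tau(r).
\]
Hence some $G\in\mathcal{G}_{n,d}$ has
\[
\tau(r)\ge\gamma_n:=\Big(\frac1n+\frac1{C_d}\Big(\frac n{n-1}\Big)^d\Big)^{-1}.
\]
The singletons in \eqref{eq:tau} show that $\tau(r)\ge n\beta(r)$. By Theorem~\ref{thm:main}, this graph satisfies
\[
\poa(\cH,R(G))\le\frac1{1+(1-1/n)\gamma_n}.
\]
The bound does not depend on $R$, and $\gamma_n\to C_d$.
\end{proof}

\section{Time-Varying and Frozen Graphs}

So far, agents have not reacted to the realized graph. We now show that our guarantees survive long-lived link failures if agents adapt slowly, and then describe what changes if they adapt fully.

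Scale the game so that $f(x^\opt)\le1$, and let it be played in rounds $t=1,\dots,M$ on graphs $G^1,G^2,\dots$. Under \emph{exponential weights} with step size $\eta$, the agents randomize independently, and agent $i$ plays $y_i$ in round $t$ with probability proportional to
\[
\exp\Big(\eta\sum_{s<t}U_i^{G^s}(y_i,x^s_{-i})\Big).
\]
This rule uses only actions that agent $i$ has observed, and it requires no knowledge of the distribution of the graphs.

\begin{theorem} \label{thm:learn}
Let $(G^t)$ be a stationary ergodic process, independent of the agents' randomization, and let $p$ be the view law of $G^1$. If the agents of a VUG with $f(x^\opt)\le1$ use exponential weights with $\eta=M^{-1/2}$, then
\[
\liminf_{M\to\infty}\frac1M\sum_{t=1}^M\E f(x^t)\ge\frac{f(x^\opt)}{1+\tau(p)-\beta(p)}.
\]
For consistent utilities the same holds with $\tau_c(p)$ in place of $\tau(p)$. For every such process, both constants are best possible.
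\end{theorem}

The proof, an averaging argument, is in Appendix~\ref{app:learn}. For instance, Corollary~\ref{cor:iid} remains the long-run guarantee when the links are independent stationary two-state Markov chains, irreducible and aperiodic, however long their outages last on average.

At the other extreme, suppose that $G$ is drawn once from a distribution $P$ and that the agents reach an equilibrium under the realized graph. Define
\[
\poa_{\rm fr}(P)=\inf\frac{\E_{G\sim P}\big[\min_\sigma\E_{x\sim\sigma}f(x)\big]}{f(x^\opt)},
\]
where $\sigma$ ranges over the CCEs under $G$, and the infimum is over VUGs, which are fixed before $G$ is drawn. For a probability vector $w$ on $N$, write $w(T)=\sum_{i\in T}w_i$, and let
\[
\rho(P)=\min_w\ \E_{G\sim P}\max_{T\in\mathcal{T}(G)}w(T).
\]

\begin{prop} \label{prop:frozen}
For every distribution $P$ over graphs,
\[
\rho(P)/2\le\poa_{\rm fr}(P)\le\rho(P).
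\]
\end{prop}

The proof is in Appendix~\ref{app:frozen}. For $n\ge2$, the complete graph attains the lower bound and the empty graph attains the upper bound. For independent links with fixed $q\in(0,1)$, the uniform $w$ and \eqref{eq:collide} give $\rho(P)\le(1+o(1))/n$. The timing assumption behind Corollary~\ref{cor:iid} is therefore essential.

Randomness can help even when the graph is frozen. Suppose that $k<n$ uniformly chosen agents observe nobody, and the others observe everyone. Each realization has price of anarchy $1/(k+2)$. However, $\rho(P)\ge1-k/n$, so every fixed VUG achieves at least $(1-k/n)/2$ of the optimum in expectation.

\section{Conclusion}

We have determined the price of anarchy of valid utility games, and of consistent valid utility games, for every random information graph that is drawn after the agents commit to their actions. The guarantee depends on how well an agent can be identified from its view. As a result, independent packet loss on a complete network costs only a constant factor at fixed reliability, and deliberately discarding observations protects against an attacker who cuts a few links per agent.

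Two questions remain open. One is the exact guarantee for a frozen random graph, which Proposition~\ref{prop:frozen} locates only within a factor of 2. The other is the behavior between the two time scales, when the agents and the graph change at comparable rates.

\begin{thebibliography}{99}

\bibitem{Marden2015} J.~R. Marden and J.~S. Shamma, ``Game theory and distributed control,'' in \emph{Handbook of Game Theory}, vol.~4, Elsevier, 2015.

\bibitem{Vetta2002} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2002.

\bibitem{Roughgarden2015} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\bibitem{Grimsman2019} D.~Grimsman, M.~S. Ali, J.~P. Hespanha, and J.~R. Marden, ``The impact of information in distributed submodular maximization,'' \emph{IEEE Transactions on Control of Network Systems}, 2019. arXiv:1807.10639.

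\bibitem{Grimsman2020} D.~Grimsman, J.~H. Seaton, J.~R. Marden, and P.~N. Brown, ``The cost of denied observation in multiagent submodular optimization,'' in \emph{IEEE Conference on Decision and Control}, 2020.

\bibitem{GBM2022} D.~Grimsman, P.~N. Brown, and J.~R. Marden, ``Valid utility games with information sharing constraints,'' arXiv:2209.07055, 2022.

\bibitem{Singh2025} V.~Singh, W.~Wesley, and P.~N. Brown, ``Optimal utility design with arbitrary information networks,'' arXiv:2501.17385, 2025.

\bibitem{Singh2026} V.~Singh and P.~N. Brown, ``Deriving the pure price of anarchy for networked resource allocation games,'' arXiv:2609.12077, 2026.

\bibitem{Collins2026} B.~Collins, C.~Hill, and P.~N. Brown, ``Achieving robust performance using minimal communication in resource allocation games,'' arXiv:2609.26670, 2026.

\bibitem{Muralidharan2015} A.~Muralidharan, Y.~Yan, and Y.~Mostofi, ``Binary log-linear learning with stochastic communication links,'' in \emph{IEEE Military Communications Conference}, 2015.

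\bibitem{Vendrell2024} J.~Vendrell and S.~S. Kia, ``Optimality gap of decentralized submodular maximization under probabilistic communication,'' in \emph{IEEE Conference on Decision and Control}, 2024.

\bibitem{Makur2023} A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{Issa2020} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~3, 2020.

\bibitem{Moulin2001} H.~Moulin and S.~Shenker, ``Strategyproof sharing of submodular costs: budget balance versus efficiency,'' \emph{Economic Theory}, vol.~18, 2001.

\bibitem{Simonyi2013} G.~Simonyi, G.~Tardos, and A.~Zsb\'an, ``Relations between the local chromatic number and its directed version,'' arXiv:1305.7473, 2013.

\bibitem{CBL2006} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

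\end{thebibliography}

\appendix

\subsection{Proof for Theorem~\ref{thm:cons}} \label{app:cons}

Let $r\preceq p$ attain $\tau_c(p)$. In a consistent game, shrinking a view cannot lower a utility. Together with \eqref{eq:b3} applied to $r$, this gives
\[
\sum_iU_i^p(x)\le\sum_iU_i^r(x)\le\tau_c(p)f(x)
\]
for every $x\in X$. Lemma~\ref{lem:dev}, applied to $p$, now gives the lower bound in \eqref{eq:poacons}.

For the upper bound, we first show that
\begin{equation} \label{eq:dual}
\tau_c(p)=\max_{\xi\text{ monotone}}v_p(\xi).
\end{equation}
The thinnings of $p$ and the sharing rules are both polytopes, and $v_r(\xi)$ is bilinear. By \eqref{eq:taumax} and von Neumann's minimax theorem,
\[
\tau_c(p)=\min_{r\preceq p}\max_\xi v_r(\xi)=\max_\xi\min_{r\preceq p}v_r(\xi).
\]
For a fixed $\xi$, the inner minimum is reached when each agent keeps a subset of its view on which its share is smallest. It therefore equals $v_p(\xi')$, where
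\[
\xi'_i(B)=\min_{A:\ i\in A\subseteq B}\xi_i(A).
\]
Since $0\le\xi'\le\xi$, the family $\xi'$ is a sharing rule. It is monotone, and it equals $\xi$ when $\xi$ is monotone. This proves \eqref{eq:dual}.

Take a maximizer in \eqref{eq:dual} and raise each $\xi_i(\{i\})$ to $1$. The result is a monotone sharing rule whose value is no smaller, so it is again a maximizer. Lemma~\ref{lem:game} turns it into consistent coverage games. The game with $\varepsilon=0$ attains \eqref{eq:poacons}, and the games with $\varepsilon\downarrow0$ approach it with a unique CCE.

It remains to evaluate \eqref{eq:dual} for a fixed graph. Given a monotone $\xi$, let $z_i=\xi_i(V_i)$. If $K$ is a clique of $\bar G$, then $K\subseteq V_i$ for each $i\in K$, so
\[
\sum_{i\in K}z_i\le\sum_{i\in K}\xi_i(K)\le1.
\]
Hence $v_G(\xi)=\sum_iz_i\le\alpha^*(\bar G)$.

Conversely, let $z$ attain $\alpha^*(\bar G)$. For $i\in A$, set $\xi_i(A)=z_i$ if $A\subseteq V_i$, and $\xi_i(A)=0$ otherwise. Any two members of $\{i\in A:A\subseteq V_i\}$ observe each other, so this set is empty or a clique of $\bar G$. Thus $\xi$ is a sharing rule. It is monotone and has value $\sum_iz_i$. We conclude that $\tau_c(G)=\alpha^*(\bar G)$. Finally, $\beta(G)=0$ when $G$ has an edge.

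\subsection{Proof for Theorem~\ref{thm:learn}} \label{app:learn}

Let $\bar\sigma_M$ be the distribution of $x^t$ when $t$ is uniform on $\{1,\dots,M\}$. We show that every limit point of $(\bar\sigma_M)$ is a CCE under $p$. Both inequalities then follow from compactness and Theorems~\ref{thm:main} and~\ref{thm:cons}. In a game with a unique CCE, $\bar\sigma_M$ must converge to that CCE. The games with a unique CCE in those theorems, rescaled, thus show that the constants are best possible.

Fix an agent $i$ and an action $y_i$. For a view law $r$, let
\[
D_r(x)=U_i^r(y_i,x_{-i})-U_i^r(x)\in[-1,1],
\]
and extend $D_r$ linearly to distributions on $X$. We must show that $\limsup_MD_p(\bar\sigma_M)\le0$.

Let $\sigma^t=\prod_j\sigma_j^t$ be the product of the mixed strategies used in round $t$. By independence, it is the distribution of $x^t$ given the earlier actions and the entire graph sequence. We use the standard regret bound for exponential weights \cite[Theorem~2.2]{CBL2006}: for any payoff vectors $g^1,\dots,g^M\in[0,1]^{X_i}$,
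\[
\sum_t\big(g^t(y_i)-\langle\sigma_i^t,g^t\rangle\big)\le\frac{\ln|X_i|}\eta+\frac{\eta M}8.
\]
Apply it with $g^t=U_i^{G^t}(\cdot,x^t_{-i})$ and take expectations to obtain
\begin{equation} \label{eq:regret}
\frac1M\sum_t\E\,D_{G^t}(\sigma^t)\le\frac{1+\ln|X_i|}{\sqrt M}.
\end{equation}

Since payoffs lie in $[0,1]$, we have $\sigma_j^{t+1}\ge e^{-\eta}\sigma_j^t$ pointwise. Hence $\sigma^{t+1}\ge e^{-n\eta}\sigma^t$ and $\|\sigma^{t+1}-\sigma^t\|_1\le2n\eta$.

Fix $L$ and split the rounds into blocks of length $L$, with fewer than $L$ rounds left over. Consider a block starting at round $s$, and let $\hat p_i$ be the empirical distribution of the view of agent $i$ in that block. Within the block, replacing $\sigma^t$ by $\sigma^s$ changes $D_p(\sigma^t)-D_{G^t}(\sigma^t)$ by at most $4n\eta L$. Also, $D_r(\sigma^s)$ is linear in $r_i$ with coefficients in $[-1,1]$. Therefore
\[
\frac1L\sum_{t=s}^{s+L-1}\big(D_p(\sigma^t)-D_{G^t}(\sigma^t)\big)\le\|p_i-\hat p_i\|_1+4n\eta L.
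\]
By stationarity, $e_L=\E\|p_i-\hat p_i\|_1$ is the same for every block. By the ergodic theorem, $e_L\to0$ as $L\to\infty$. Each leftover round contributes at most $2$. Adding \eqref{eq:regret} gives
\[
D_p(\bar\sigma_M)\le\frac{1+\ln|X_i|+4nL}{\sqrt M}+e_L+\frac{2L}M.
\]
Let $M\to\infty$ and then $L\to\infty$.

\subsection{Proof for Proposition~\ref{prop:frozen}} \label{app:frozen}

For the lower bound, scale the game so that $y=x^\opt$ has $f(y)=1$. Let $w_i=\Delta(y_i|y_{\{1,\dots,i-1\}})$. Then $w$ is a probability vector, and submodularity gives $w(T)\le f(y_T)$ for all $T\subseteq N$. Let $T\in\mathcal{T}(G)$ have common view $A$, and let $\sigma$ be a CCE under $G$. Then
\begin{align*}
w(T)&\le\E_{x\sim\sigma}\Big[f(x)+\sum_{i\in T}\Delta(y_i|x)\Big]\\
&\le\E_{x\sim\sigma}\Big[f(x)+\sum_{i\in T}U_i(x_A)\Big]\\
&\le2\,\E_{x\sim\sigma}f(x).
\end{align*}
The first line uses monotonicity and subadditivity, the second uses \eqref{eq:dev} and \eqref{eq:cce}, and the third uses condition~\ref{itm:sum}). The vector $w$ does not depend on $G$, so maximizing over $T$ and averaging over $G$ gives $\poa_{\rm fr}(P)\ge\rho(P)/2$.

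For the upper bound, let $w$ attain $\rho(P)$. Cut $[0,1)$ at all the points $w(T)$, $T\subseteq N$. Let $S$ consist of the resulting pieces, weighted by length, together with a \emph{tag} $t_{i,A}$ of weight zero for each $i\in A\subseteq N$. Let $f$ be total weight. For each pair of sets with $i\in T\subseteq A\subseteq N$, agent $i$ has an action $a_{i,T,A}$. It consists of the tag $t_{i,A}$ and the pieces of the interval
\[
\big[\,w(T\cap\{1,\dots,i-1\}),\ w(T\cap\{1,\dots,i\})\,\big),
\]
which has length $w_i$. The actions $a_{i,N,N}$ cover $[0,1)$, so $f(x^\opt)=1$.

At a profile $x\in X^+$, let $A(x)=\{j:x_j\ne\emptyset\}$, and call agent $i$ \emph{favored} if its action contains the tag $t_{i,A(x)}$. Credit each covered piece to the lowest-indexed favored agent that covers it. If there is none, credit it to the lowest-indexed agent that covers it. Let $U_i(x)$ be the weight credited to $i$. The utilities sum to $f(x)$, and each agent is credited with every piece that it alone covers. So this is a VUG, and $U_i\le w_i$ at every profile.

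Given $G$, let each agent $i$ play $x_i=a_{i,T,V_i}$, where $T\in\mathcal{T}(G)$ is the group containing $i$. The favored agents in $x_{V_i}$ are exactly the members of $T$, and their intervals partition $[0,w(T))$. Hence $U_i^G(x)=w_i$ for every $i$, and $x$ is a pure Nash equilibrium under $G$. Its welfare is $\max_{T\in\mathcal{T}(G)}w(T)$. The game does not depend on $G$, so averaging gives $\poa_{\rm fr}(P)\le\rho(P)$.

\end{document}
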